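# A Short Proof of the Rates for MRR1 using PRESS with a Linear Smoother

Claude

*Autonomous unpublished manuscript*

## Part 1 The PRESS Mixing Parameter

PRESS (Allen (1971)) scores a regression fit by how well it predicts each response from the other $n-1$ observations. Let $Y_i=\theta(x_i)+\epsilon_i$, $1\le i\le n$. The design is fixed, and the errors are i.i.d. with mean zero and variance $0<\sigma^2<\infty$. The design and $\theta$ may depend on $n$, but the error law does not. Functions are identified with their vectors of values on the design, and
$$\langle u,v\rangle=n^{-1}\sum_i u_iv_i,\qquad \|u\|^2=\langle u,u\rangle .$$

Let $\hat f$ be a parametric fit and $\hat g$ a nonparametric fit. Write $\tilde f$ and $\tilde g$ for the vectors whose $i$th entries are the fits at $x_i$ computed without observation $i$. Put $d=\hat f-\hat g$ and $\tilde d=\tilde f-\tilde g$. Then $\mathrm{PRESS}(\lambda)=n\|Y-\tilde g-\lambda\tilde d\|^2$. Its minimizer over the real line, and the resulting model robust regression (MRR1) estimate, are
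$$\hat\lambda=\frac{\langle Y-\tilde g,\tilde d\rangle}{\|\tilde d\|^2},\qquad \hat\theta=\hat\lambda\hat f+(1-\hat\lambda)\hat g .$$
We set $\hat\lambda=0$ if $\tilde d=0$. Let $f^*$ be the member of the parametric family closest to $\theta$, and let
$$\delta_n=\|f^*-\theta\|,\qquad \gamma_n^2=E\|\hat g-\theta\|^2 .$$

Theorem 3.B.2 of Starnes (1999, Part 3b) states that
$$\|\hat\theta-\theta\|=\begin{cases}O_p(\gamma_n),&\text{if }\lim\delta_n\ne0,\\ O_p(\gamma_nn^{-1/4}+n^{-1/2}+\gamma_n^2),&\text{if }\delta_n=0,\end{cases}\tag{1}$$
and his Theorem 3.B.4 treats $\delta_n\to0$. His argument builds on Burman and Chaudhuri (1992). It compares $\hat\lambda$ with the optimal mixing parameter by way of a second data driven one, and controls the remainders in a chain of lemmas.

The proof given here makes neither comparison. It bounds the distance from $\hat\theta$ to each of the two fits, using the Cauchy–Schwarz inequality and one variance calculation. Under the conditions below it gives (1), with the second line improved to $O_p(n^{-1/2})$.

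**B1.** $\hat f=f^*+A\epsilon+r$, where $A$ is nonrandom, $\max_{i,j}|a_{ij}|=O(n^{-1})$ and $\|r\|=O_p(n^{-1})$. Also $\|\tilde f-\hat f\|=O_p(n^{-1})$.

**B2.** $\tilde g=WY$, where $W$ is nonrandom with zero diagonal. Also $\|\tilde g-\hat g\|=o_p(\gamma_n)$ and $E\|\tilde g-\theta\|^2=O(\gamma_n^2)$.

**B3.** $\gamma_n\to0$, $n\gamma_n^2\to\infty$, and $\gamma_n=O_p(\|\hat g-\theta\|)$.

Here $a_n=O_p(X_n)$ means that for each $\eta>0$ there is a $K$ with $P(a_n>KX_n)<\eta$ for all large $n$. In words, the parametric fit is asymptotically linear, the smoother is linear, and $\gamma_n$ is its exact rate. The last clause of B2 follows from the others, as noted at the end of the appendix.

For general $\delta_n$ we also use the separation condition
$$\delta_n+\gamma_n=O_p(\|\hat g-f^*\|).\tag{S}$$
It is not assumed in the main theorem, where it is proved.

Starnes works under conditions A1–A6, which are listed outside Part 3b. I have not been able to consult that list, so I do not claim a formal implication from A1–A6 to B1–B3. The conditions compare with his argument as follows.

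- He uses $\|\tilde f-\hat f\|=O_p(n^{-1})$ and $\|\tilde g-\hat g\|=O_p(\gamma_n^2)$. The second bound is stronger than the one in B2.
- In passing from his display (3.B.4) to his Lemmas 3.b.4 and 3.b.5, he treats $1/\|\hat f-\hat g\|$ as $O_p(1/\max(\delta_n,\gamma_n))$. Given B1 and $n\gamma_n^2\to\infty$, this is (S). When $\delta_n=0$ it is the last clause of B3.
- The linear representations in B1 and B2 are the framework of Burman and Chaudhuri as I recall it. They are verified below for the fits in Starnes's example.

## Part 2 Convergence Rates for MRR1 using PRESS

The main theorem rests on two lemmas. All proofs are in the appendix.

**Lemma 1:** Let $(\hat h,\tilde h)$ be either $(\hat f,\tilde f)$ or $(\hat g,\tilde g)$. If $\tilde d\ne0$, then
$$\|\hat\theta-\hat h\|\le\frac{\|d\|}{\|\tilde d\|}\left(\|\tilde h-\theta\|+\frac{|\langle\epsilon,\tilde d\rangle|}{\|\tilde d\|}\right).$$

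Lemma 1 is deterministic, and we are free to apply it to whichever fit is better. The last term is the length of the projection of the noise on $\tilde d$. For a nonrandom direction this length would be $O_p(n^{-1/2})$. The next lemma lets us keep that order for a cross validated direction.

**Lemma 2:** Let $Z=b+M\epsilon$, where $b$ and $M$ are nonrandom and $M$ has zero diagonal. Then
$$E\langle\epsilon,Z\rangle^2\le\frac{2\sigma^2}{n}E\|Z\|^2 .$$

**Theorem 1:** Under conditions B1–B3,
$$\|\hat\theta-\theta\|=\begin{cases}O_p(\gamma_n),&\text{if }\liminf\delta_n>0,\\ O_p(n^{-1/2}),&\text{if }\delta_n=0.\end{cases}$$

Theorem 1 contains (1). The next lemma plays no part in its proof. It serves to check B3 and (S) from the weights of the smoother.

**Lemma 3:** Suppose that $\gamma_n\to0$ and $n\gamma_n^2\to\infty$.

a) If $\hat g=LY$, with $L$ nonrandom and of bounded spectral norm, then $\|\hat g-\theta\|/\gamma_n\to1$ in probability. In particular B3 holds.

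b) If $\|\hat g-\theta\|/\gamma_n\to1$ in probability and $\liminf|\delta_n/\gamma_n-1|>0$, then (S) holds.

c) If $L$ is as in a) and $E\|L\epsilon\|^2\ge c\gamma_n^2$ for a fixed $c>0$, then (S) holds for every sequence $\delta_n$.

As an example, take $x_i=i/n$, with $\theta$ and $\theta''$ bounded uniformly in $n$. Let $\hat f$ be the OLS cubic. Let $\hat g$ be the local linear fit with the Epanechnikov kernel and bandwidth $k/n$, where $k\to\infty$ and $k=O(n^{4/5})$. The appendix shows that B1–B3 and (S) hold, with $\gamma_n\asymp k^{-1/2}$.

Starnes's choice $k=\lfloor n^{1/2}\rfloor$ gives his rates: $n^{-1/4}$ under fixed misspecification and $n^{-1/2}$ for a cubic $\theta$. For $k=\lfloor n^{1/3}\rfloor$ and a cubic $\theta$, (1) gives only $n^{-1/3}$, while Theorem 1 still gives $n^{-1/2}$.

The same proof covers models that are nearly correct.

**Theorem 2:** Under conditions B1–B3 and (S),
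$$\|\hat\theta-\theta\|=O_p\big(\min(\delta_n,\gamma_n)+n^{-1/2}\big).$$

The three cases of Starnes's Theorem 3.B.4 can be read off from this bound.

| Range | Theorem 3.B.4 | Theorem 2 |
|---|---|---|
| $\delta_n>\gamma_n$ | $\gamma_n$ | $\gamma_n$ |
| $n^{-1/2}<\delta_n<\gamma_n$ | $\gamma_n^2+\gamma_n\delta_n^{1/2}+\delta_n$ | $\delta_n$ |
| $\delta_n<n^{-1/2}$ | $\gamma_n^2+\gamma_nn^{-1/4}+n^{-1/2}$ | $n^{-1/2}$ |

## Comments

Starnes attributes the extra terms in (1) to the size of $\|\tilde g-\hat g\|$, and concludes that PRESS loses some efficiency. Under B1–B3 there is no loss in rate when the model is correct. In our proof that discrepancy enters only through the size of $\|\tilde d\|$, so it need only be small relative to $\gamma_n$. Condition B2 does require a nonrandom bandwidth, and nothing is claimed for one selected from the same data.

The closest earlier work is Burman and Chaudhuri (1992) and Starnes (1999); see also Mays, Birch and Starnes (2001). As I recall, the rates in Theorem 2 are those that Burman and Chaudhuri obtain for a differently normalized mixing parameter. Choosing a mixture by cross validation goes back to Stone (1974). Parametric and nonparametric fits are mixed by Olkin and Spiegelman (1987) and Mazo and Portier (2018) for densities, and by Fan and Ullah (1999) for regression.

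The tools are also known. Lemma 2 is an elementary case of the moment bounds of Whittle (1960). The zero diagonal is used in the same way by Li (1987) and Hansen and Racine (2012). Viewing the cost of a least squares weight as a projection of the noise is familiar from linear aggregation (Tsybakov (2003)). The contribution here is the route through Lemma 1 and the sharper bound it gives for PRESS. Apart from Part 3b and Mazo and Portier, these attributions are from memory, and no proof below depends on them.

## Appendix

### Proofs of the Rates

**Proof of Lemma 1:** We have $\hat\theta-\hat g=\hat\lambda d$ and $\hat\theta-\hat f=(\hat\lambda-1)d$. Since $Y-\tilde g-\tilde d=Y-\tilde f$, both identities take the form
$$\hat\theta-\hat h=\frac{\langle Y-\tilde h,\tilde d\rangle}{\|\tilde d\|^2}\,d .$$
Write $Y-\tilde h=(\theta-\tilde h)+\epsilon$ and apply the Cauchy–Schwarz inequality to the first summand. ∎

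**Proof of Lemma 2:** Because $M$ has zero diagonal,
$$n\langle\epsilon,Z\rangle=\sum_ib_i\epsilon_i+\sum_{i<j}(m_{ij}+m_{ji})\epsilon_i\epsilon_j .$$
The summands are centered and uncorrelated. Hence the second moment is
$$\sigma^2\sum_ib_i^2+\sigma^4\sum_{i<j}(m_{ij}+m_{ji})^2\le2\sigma^2\Big(\sum_ib_i^2+\sigma^2\sum_{i,j}m_{ij}^2\Big)=2\sigma^2nE\|Z\|^2 .$$
Divide by $n^2$. ∎

**Proof of Theorems 1 and 2:** Put $s_n=\delta_n+\gamma_n$, and note that $n^{-1/2}=o(\gamma_n)$.

First, (S) holds in both cases of Theorem 1. If $\delta_n=0$, it is the last clause of B3. If $\liminf\delta_n>0$, then $\|\hat g-f^*\|\ge\delta_n-\|\hat g-\theta\|=s_n-o_p(1)$. It therefore suffices to prove Theorem 2.

*The two fits.* Let $A_0$ be $A$ with its diagonal set to zero. By B1 and $\|\epsilon\|=O_p(1)$,
$$\tilde f=f^*+A_0\epsilon+r_0,\qquad \|r_0\|=O_p(n^{-1}),\qquad E\|A_0\epsilon\|^2=O(n^{-1}).$$
Thus $\hat f$ and $\tilde f$ are within $O_p(n^{-1/2})$ of $f^*$, and so within $O_p(\delta_n+n^{-1/2})$ of $\theta$. Both $\hat g$ and $\tilde g$ are within $O_p(\gamma_n)$ of $\theta$. In particular $\|d\|=O_p(s_n)$.

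*The denominator.* By the triangle inequality,
$$\|\tilde d\|\ge\|\hat g-f^*\|-\|\tilde f-f^*\|-\|\tilde g-\hat g\|=\|\hat g-f^*\|-o_p(\gamma_n).$$
So (S) gives $s_n=O_p(\|\tilde d\|)$, and $P(\tilde d=0)\to0$.

*The noise.* The vector
$$Z=\tilde d-r_0=(f^*-W\theta)+(A_0-W)\epsilon$$
has the form required in Lemma 2. Writing it as $(f^*-\theta)+A_0\epsilon-(\tilde g-\theta)$ shows that $E\|Z\|^2=O(s_n^2)$. Therefore
$$|\langle\epsilon,\tilde d\rangle|\le|\langle\epsilon,Z\rangle|+\|\epsilon\|\,\|r_0\|=O_p(s_nn^{-1/2})+O_p(n^{-1})=O_p(s_nn^{-1/2}).$$

We now have $\|d\|/\|\tilde d\|=O_p(1)$ and $|\langle\epsilon,\tilde d\rangle|/\|\tilde d\|=O_p(n^{-1/2})$. By Lemma 1,
$$\|\hat\theta-\theta\|\le\|\hat h-\theta\|+O_p(1)\,\|\tilde h-\theta\|+O_p(n^{-1/2}).$$
Take $h=f$ when $\delta_n\le\gamma_n$, and $h=g$ otherwise. ∎

### Checking the Conditions

**Proof of Lemma 3:** For b), there is a $c'>0$ with $|\delta_n-\gamma_n|\ge c's_n$ for large $n$. Hence
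$$\|\hat g-f^*\|\ge\big|\delta_n-\|\hat g-\theta\|\big|\ge c's_n-o_p(\gamma_n).$$

Take $\mu=\theta$ for a), and $\mu=f^*$ for c). Write $\hat g-\mu=b+L\epsilon$ and $m^2=E\|\hat g-\mu\|^2$. In both cases $\gamma_n=O(m)$, so $nm^2\to\infty$.

Let $K$ bound the spectral norm of $L$, let $Q=L^TL$, and let $Q_0$ be $Q$ with its diagonal set to zero. Then
$$\|\hat g-\mu\|^2-m^2=\langle\epsilon,2L^Tb+Q_0\epsilon\rangle+n^{-1}\sum_jq_{jj}(\epsilon_j^2-\sigma^2).$$
Since $\sum q_{ij}^2\le K^2\sum l_{ij}^2$, we have $E\|2L^Tb+Q_0\epsilon\|^2\le4K^2m^2$. By Lemma 2, the first term is $O_p(mn^{-1/2})=o_p(m^2)$.

For the second term put $p_j=q_{jj}/(nm^2)$. Then $\sum p_j\le\sigma^{-2}$ and $\max p_j\le K^2/(nm^2)\to0$. Splitting $\epsilon_j^2$ at a level $T$ gives
$$E\Big|\sum_jp_j(\epsilon_j^2-\sigma^2)\Big|\le T\Big(\sum_jp_j^2\Big)^{1/2}+2\sigma^{-2}E\big[\epsilon_1^2\,1\{\epsilon_1^2>T\}\big].$$
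Letting $n\to\infty$ and then $T\to\infty$ shows that the second term is also $o_p(m^2)$.

Thus $\|\hat g-\mu\|/m\to1$ in probability, which proves a). In c), Minkowski's inequality gives $\delta_n\le m+\gamma_n$. So $s_n=O(m)$, and (S) follows. ∎

**The example:** For the cubic design matrix $X$, the rows are bounded and $X^TX/n$ has a positive definite limit. So the hat matrix $H$ has entries that are uniformly $O(n^{-1})$, and $\hat f=f^*+H\epsilon$.

For the smoother $\hat g=LY$, each local $2\times2$ moment matrix, in the variable $(j-i)/k$ and divided by $k$, dominates a one-sided Riemann sum with a positive definite limit. Hence $|l_{ij}|\le C/k$. Also $l_{ij}=0$ for $|i-j|>k$, and $L$ reproduces linear functions. These facts have three consequences.

- The absolute row and column sums of $L$ are bounded, and so is its spectral norm.
- Each row sums to one, so $1/(2k+1)\le\sum_jl_{ij}^2=O(k^{-1})$.
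- By Taylor's theorem, the squared bias is $O(k^4/n^4)=O(k^{-1})$.

Thus $\gamma_n^2\asymp E\|L\epsilon\|^2\asymp k^{-1}$, and Lemma 3 gives B3 and (S).

Finally, the deletion formula for weighted least squares reads
$$\hat g_i-\tilde g_i=\frac{l_{ii}}{1-l_{ii}}(Y_i-\hat g_i),$$
and likewise for $\hat f$ with $h_{ii}$. It gives $E\|\hat f-\tilde f\|^2=O(n^{-2})$ and $E\|\hat g-\tilde g\|^2=O(k^{-2})$, which completes B1 and B2.

**The last clause of B2 is redundant:** Put $Z=\tilde g-\theta=b+W\epsilon$ and $m^2=E\|Z\|^2$. The other clauses give $\|Z\|=O_p(\gamma_n)$.

The Marcinkiewicz–Zygmund inequality states that $E|\sum X_j|\ge c_0E(\sum X_j^2)^{1/2}$ for independent centered $X_j$, with a universal $c_0>0$. Together with Jensen's inequality it yields
$$E|Z_i-b_i|\ge c_0E|\epsilon_1|\Big(\sum_jw_{ij}^2\Big)^{1/2}.$$
Also $E|Z_i|\ge|b_i|$, and hence $2E|Z_i|\ge E|Z_i-b_i|$. So $E|Z_i|\ge c(EZ_i^2)^{1/2}$, with $c>0$ depending only on the error law. Jensen's inequality now gives $E\|Z\|\ge cm$.

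The Paley–Zygmund inequality $P(U\ge EU/2)\ge(EU)^2/(4EU^2)$, for $U\ge0$, then gives $P(\|Z\|\ge cm/2)\ge c^2/4$. Since $\|Z\|=O_p(\gamma_n)$, this forces $m=O(\gamma_n)$. ∎

## References

Allen, D. M. (1971). The prediction sum of squares as a criterion for selecting predictor variables. Technical report, University of Kentucky.

Burman, P. and Chaudhuri, P. (1992). A hybrid approach to parametric and nonparametric regression. Technical report, University of California, Davis.

Fan, Y. and Ullah, A. (1999). Asymptotic normality of a combined regression estimator. *J. Multivariate Anal.* 71.

Hansen, B. E. and Racine, J. S. (2012). Jackknife model averaging. *J. Econometrics* 167.

Li, K.-C. (1987). Asymptotic optimality for $C_p$, $C_L$, cross-validation and generalized cross-validation: discrete index set. *Ann. Statist.* 15.

Mays, J. E., Birch, J. B. and Starnes, B. A. (2001). Model robust regression: combining parametric, nonparametric, and semiparametric methods. *J. Nonparametr. Stat.* 13.

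Mazo, G. and Portier, F. (2018). Parametric versus nonparametric: the fitness coefficient. arXiv:1806.05830.

Olkin, I. and Spiegelman, C. H. (1987). A semiparametric approach to density estimation. *J. Amer. Statist. Assoc.* 82.

Starnes, B. A. (1999). *Asymptotic Results for Model Robust Regression.* Ph.D. dissertation, Virginia Tech.

Stone, M. (1974). Cross-validatory choice and assessment of statistical predictions. *J. Roy. Statist. Soc. B* 36.

Tsybakov, A. B. (2003). Optimal rates of aggregation. *Proceedings of COLT 2003.*

Whittle, P. (1960). Bounds for the moments of linear and quadratic forms in independent variables. *Theory Probab. Appl.* 5.
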